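# Memory Lower Bounds for Pairwise Learning with Random Reshuffling

Claude

*Autonomous unpublished manuscript*

## Abstract

A dataset of $n$ samples contains about $n^2/2$ pairs. For nearly degenerate linear pairwise losses, an offline learner turns these pairs into excess risk $\mathcal O(1/n)$. We ask how much of this advantage is available to a learner that keeps $M$ bits and reads the data for $p$ epochs, each in a fresh uniformly random order that it neither chooses nor knows before the epoch. For $d\le n$ and $M\ge\max\{d,\log_2 n\}$, we give an explicit $d$-dimensional loss on which every such learner has worst-case excess risk $\Omega\big(p^{-5}(d/M)^4/\sqrt{nd}\big)$. When $d$ is of order $M/\log n$ and $M\le n$, this matches the one-pass rate $\widetilde{\mathcal O}(1/\sqrt{nM})$ up to a factor polynomial in $p$ and $\log n$. We also show that computing the empirical AUC exactly requires $M=\Omega(n/p^2)$. To our knowledge, these are the first memory lower bounds for reshuffled streams that remain polynomial for polynomially many epochs. They follow from two general theorems comparing reshuffled streams with streams in which a hidden set of samples keeps its order. The optimal dependence on $p$ remains open.

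## 1 Introduction

Fix a closed convex set $\mathcal K\subseteq\mathbb R^d$ and a distribution $\mathcal P$ on a sample space $\Xi$. Pairwise learning uses $n$ independent samples from $\mathcal P$ to solve

$$\min_{x\in\mathcal K}\Big\{f(x):=\mathbb E_{(\xi,\xi')\sim\mathcal P\otimes\mathcal P}F(x;\xi,\xi')\Big\}.\tag{1}$$

Metric learning, ranking and maximization of the area under the ROC curve (AUC) all have this form.

An *offline* method may use every pair of samples. An *online* method pairs each new sample with a few stored ones. Yang et al. (2021) showed that one stored sample suffices for excess risk $\mathcal O(n^{-1/2})$ on convex Lipschitz problems over bounded domains. Sun et al. (2023) added momentum and adaptive stepsizes to this scheme, obtaining adaptive online gradient descent (AOGD), and asked for lower bounds on its rate.

The rate $n^{-1/2}$ is optimal over all such problems, simply because (1) includes pointwise learning. This says nothing about the value of the pairs that an online method discards. That value is described by the decomposition of Hoeffding (1948). For a bounded symmetric kernel $h$, the average over all pairs has variance $\mathcal O(\zeta_1/n+1/n^2)$, where

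$$\zeta_1:=\mathbb E\big\|\mathbb E[h(\xi,\xi')\mid\xi]-\mathbb Eh\big\|^2 .$$

In the *nearly degenerate* case $\zeta_1\le1/n$, using all pairs gives error $\mathcal O(1/n)$.

Training usually lies between the two extremes: it holds a small batch, runs for several epochs, and reshuffles the data before each one. Reshuffling brings new samples together, so it might conceivably recover the offline accuracy with little memory and few epochs. We prove that it cannot do so in the worst case, whatever the learner stores or computes.

### 1.1 Pairwise Learning with Reshuffled Epochs

We describe the order of an epoch by arrival times in $[0,1]$.

> **Protocol 1: Random reshuffling**
>
> **for** $t=1,\dots,p$
>
> **step 1:** draw independent uniform times $T^t_1,\dots,T^t_n$
>
> **step 2:** present the items $(i,\xi^i)$ in increasing order of $T^t_i$; the learner updates its state after each item
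>
> **End for.** The output is computed from the final state.

A second protocol is used only in the analysis.

> **Protocol 2: Partly frozen order, with rates $\lambda_1,\dots,\lambda_n$**
>
> Declare each index $i$ *frozen* with probability $\lambda_i$, independently. Run Protocol 1, except that every frozen index reuses its time $T^1_i$ in all epochs. The learner is not told which indices are frozen.

Each single epoch of Protocol 2 is a uniform shuffle. Across epochs, however, the frozen samples form a stream with a fixed order.

### 1.2 Comparison with Closely Related Work

Existing memory lower bounds concern four other ways of accessing data.

1) **One pass.** Crouch et al. (2016) and Diakonikolas et al. (2019) prove sample–memory tradeoffs for collision statistics and uniformity testing. These are the closest precedents for the product $nM$ in our bounds.

2) **Several passes in the same order.** Dagan & Shamir (2018), Garg et al. (2019), Lyu et al. (2023) and Braverman et al. (2024) treat this model. Their arguments use the fact that a cut in the stream splits the data in the same way in every pass.

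3) **Several passes in arbitrary fixed orders.** Bounds for oblivious and read-$k$ branching programs (Alon & Maass, 1988; Babai et al., 1992; Borodin et al., 1993) cover a stronger model than ours. They become vacuous after polylogarithmically many passes.

4) **Sampling with replacement.** Raz & Zhan (2020) and Dinur (2024) prove quadratic time–space tradeoffs in this model. Their bounds hold even for parity, which one reshuffled epoch computes with one bit, so they do not transfer to Protocol 1.

### 1.3 Challenges in the Analysis and Difference from Existing Analysis

Under reshuffling, a sample stays in the same half of the time interval in all epochs with probability $2^{1-p}$. Once $p$ is well above $\log_2n$, typically no sample does. The usual reduction to communication complexity then has no input left to divide between the players.

Protocol 2 restores a fixed order on part of the data. It is not close to Protocol 1 in total variation, because a learner that tracks many indices will notice that some are frozen. We therefore prove two weaker comparisons that survive this test.

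The first says that freezing reduces the probability of an output event by at most a controlled exponential factor. It rests on a reverse hypercontractive inequality for $p$ functions. We combine it with a problem in which fixed-order learners succeed with probability exponentially small in the dimension.

The second treats the freezing rate as a complex variable. We bound the learner's expected payoff on a disc of radius $1/(4p)$, independently of $n$. A bound at positive rates then extends to rate zero, which is Protocol 1.

### 1.4 Contributions

- We prove lower bounds for nearly degenerate convex and strongly convex pairwise learning, against all $M$-bit learners under Protocol 1 (Theorems 1 and 2). In dimension of order $M/\log n$, with $M\le n$, they are tight up to a factor polynomial in $p$ and $\log n$.
- We establish two comparison theorems that apply to any streaming problem (Theorems 3 and 4).
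- We show that the exact empirical AUC needs $\Omega(n/p^2)$ bits under Protocol 1 (Theorem 5).

### 1.5 Notation

We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, and $e_1,\dots,e_d$ for the standard basis. The letters $c,C$ denote positive absolute constants that may change from line to line. The notation $\widetilde{\mathcal O}$ hides powers of $\log n$. Throughout, $n\ge2$ and $p,M\ge1$.

### 1.6 Organization

Section 2 states the learning bounds and the comparison theorems. Section 3 treats the AUC. Sections 4 and 5 discuss related work and limitations. All proofs are in the appendices.

## 2 Lower Bound Analysis

### 2.1 Assumptions

- **Assumption 1 (learner).** *The learner has at most $2^M$ states. An update is an arbitrary function of the state, the current item $(i,\xi^i)$, the epoch number, the order of the current epoch, and a read-only random seed. The seed is independent of the data and the orders. The output is a function of the final state and the seed.*

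- **Assumption 2 (problem).** *We have $|\Xi|\le8n$. The kernel $h:\Xi^2\to\mathbb R^d$ is symmetric and satisfies $\|h\|\le1$. The distribution $\mathcal P$ satisfies $\zeta_1\le1/n$. The set $\mathcal K$ is the unit ball.*

The learner knows $h$ but not $\mathcal P$, and its computation is unrestricted. Assumption 1 covers buffers, sketches, momentum and adaptive stepsizes, provided that their bits are counted. Under Assumption 2, a sample occupies $\mathcal O(\log n)$ bits.

### 2.2 General Convex Cases

Linear losses $F(x;\xi,\xi')=-\langle x,h(\xi,\xi')\rangle$ already give the lower bound. They are smooth and have bounded gradients, as required in the analysis of AOGD.

**Theorem 1** *Let $1\le d\le n$. There is an explicit kernel $h$, depending only on $n$ and $d$, with the following property. For every $p$, every $M\ge\max\{d,\log_2n\}$, and every learner satisfying Assumption 1 under Protocol 1, there is a distribution $\mathcal P$ such that Assumption 2 holds and the output $\hat x\in\mathcal K$ satisfies*

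$$\mathbb Ef(\hat x)-\min_{\mathcal K}f\ \ge\ \frac{c}{p^5}\Big(\frac dM\Big)^4\frac1{\sqrt{nd}}.\tag{2}$$

For comparison, the standard variance calculation for averages over pairs gives the following upper bound.

**Proposition 1** *There is an absolute constant $C_0\ge1$ such that, if $d\le n$ and $M\ge C_0d\log_2n$, then some learner satisfying Assumption 1 achieves, for linear losses under Assumption 2,*

$$\mathbb Ef(\hat x)-\min_{\mathcal K}f\ \le\ \frac{C}{\sqrt{n\min\{n,\ pM/\log_2 n\}}}.\tag{3}$$

Let $\mathcal R$ denote the minimax excess risk for linear losses under Assumptions 1 and 2, for the worst kernel.

**Corollary 1** *If $C_0\log_2n\le M\le n$ and $d=\lfloor M/(C_0\log_2n)\rfloor$, then*

$$\frac{c}{p^5(\log n)^{7/2}}\cdot\frac1{\sqrt{nM}}\ \le\ \mathcal R\ \le\ C\sqrt{\log n}\cdot\frac1{\sqrt{nM}}.$$

Thus $n^{o(1)}$ reshuffled epochs improve on a single pass by at most a factor $n^{o(1)}$. With that many epochs and in this dimension, the offline accuracy $\mathcal O(1/n)$ requires $M\ge n^{1-o(1)}$.

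**Remark 1** *An implementation of AOGD with $\mathcal O(\log n)$ bits per number has $M=\mathcal O(d\log n)$. In fixed dimension, Theorem 1 shows that its worst-case excess risk after $n^{o(1)}$ reshuffled epochs is at least $n^{-1/2-o(1)}$, although the same problems admit offline error $\mathcal O(1/n)$. No other stepsize or momentum rule within this memory avoids the bound.*

### 2.3 Strongly Convex Cases

The loss $F(x;\xi,\xi')=\frac12\|x-h(\xi,\xi')\|^2$ is $1$-strongly convex and $1$-smooth. For this loss, both rates are squared.

**Theorem 2** *For the quadratic loss, Theorem 1 holds with the right-hand side of (2) replaced by*

$$\frac{c}{p^{10}}\Big(\frac dM\Big)^8\frac1{nd}.$$

*Proposition 1 holds with the right-hand side of (3) squared.*

### 2.4 General Streaming Problems

The next two theorems need only Assumption 1. In the first, $\mathbb P_{\rm sh}$ and $\mathbb P_{\rm fr}$ are the output laws under Protocols 1 and 2.

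**Theorem 3** *(Domination) Fix a dataset and $\eta\in(0,1]$. Suppose that every freezing rate is at most $\eta/(22\sqrt p)$. Then every set $E$ of outputs satisfies*

$$\mathbb P_{\rm sh}(E)^{1+\eta}\le2^{\eta pM}\,\mathbb P_{\rm fr}(E).$$

For the second theorem, fix any partition of $[n]$ into blocks. Freeze each block as a whole with probability $\lambda$, independently of the other blocks and of the data.

**Theorem 4** *(Extrapolation) Let the dataset have any distribution, and let $\psi(\text{data},\text{output})\in[-1,1]$ be a payoff. Write $G(\lambda)$ for the expected payoff at freezing rate $\lambda$. There is an absolute constant $\omega\in(0,1)$ such that*

$$|G(0)|\le2^{pM}\Big(\max_{\frac1{8p}\le\lambda\le\frac1{4p}}|G(\lambda)|\Big)^{\omega}.$$

## 3 Application to the AUC

For a dataset of distinct scores with binary labels, the empirical AUC is the fraction of positive–negative pairs in which the positive sample has the larger score. It is the statistic by which AUC maximization methods are evaluated.

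**Theorem 5** *Let $n$ be even. Suppose that a learner satisfying Assumption 1 under Protocol 1 outputs the exact empirical AUC with probability at least $2/3$, on every dataset with distinct scores in $[4n]$ and $n/2$ samples of each label. Then $M\ge cn/p^2$.*

Storing the dataset takes $\mathcal O(n\log n)$ bits. Polylogarithmically many reshuffled epochs therefore save at most a polylogarithmic factor. Here a nearly linear memory bound holds for a single scalar output.

## 4 More Related Works

Buffered online pairwise learning was developed by Zhao et al. (2011), Wang et al. (2012) and Kar et al. (2013). Clémençon et al. (2008) obtained fast rates in ranking from conditions on the first Hoeffding projection. Vogel et al. (2019) showed that repartitioning distributed data reduces the variance of pairwise estimates, and Davy et al. (2026) study which pairs to sample. These works analyze particular procedures. Streaming lower bounds for related pairwise quantities appear in Ajtai et al. (2002) and Liu & Zhang (2026).

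Several ingredients of our proofs come from earlier work:

- The hard distribution is built from the forrelated pairs of Aaronson (2010).
- Discarding unlikely states is a device from time–space lower bounds for learning (Raz, 2017).
- Fixing the states between passes is standard for branching programs (Borodin et al., 1993).
- Lemma 3 is a $p$-function inequality in the line of reverse hypercontractivity (Borell, 1982; Mossel et al., 2013). Lemma 4 is related to complex hypercontractivity (Weissler, 1979).
- Theorem 5 uses the discrepancy bound for the inner product (Chor & Goldreich, 1988).

## 5 Conclusions

For nearly degenerate linear pairwise losses in dimension of order $M/\log n$, with $M\le n$, the minimax excess risk under random reshuffling is $1/\sqrt{nM}$ up to a factor polynomial in $p$ and $\log n$. The proof transfers fixed-order lower bounds to reshuffled streams. A related transfer gives a nearly linear memory bound for the exact AUC when the number of epochs is small.

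**Limitations and future work.** We have not determined the dependence on $p$: the lower bound decays as $p^{-5}$ and the upper bound as $p^{-1/2}$. In fixed dimension, a polynomial gap in $M$ also remains. The results do not cover learners that choose the orders or have free access to the orders of other epochs. We also do not treat sampling with replacement.

## A Proofs of Results in the Convex Scenario

### A.1 Technical Lemmas

**The kernel.** Let $D$ be the power of two with $n\le D<2n$. Let $H\in\{\pm1\}^{D\times D}$ be the symmetric Sylvester–Hadamard matrix, so that $H^2=DI$. Fix a map $\kappa:[D]\to[d]$ whose fibers have size at most $2D/d$. Set $\Xi=\{1,2\}\times[D]\times\{\pm1\}$ and

$$h\big((1,i,b),(2,j,b')\big)=bb'H_{ij}\,e_{\kappa(j)}.$$

Extend $h$ symmetrically, and set it to zero when the first components agree.

**The distributions.** For $z=(u,v)\in\{\pm1\}^D\times\{\pm1\}^D$ and $\beta\in[0,1]$, define $\mathcal P_{z,\beta}$ as follows. The location $\ell\in\{1,2\}\times[D]$ is uniform, and the sign $b$ has conditional mean $\beta z_\ell$, where $z_{(1,i)}=u_i$ and $z_{(2,j)}=v_j$. Let $\mathcal Q$ be uniform on $\Xi$.

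**The prior.** Draw $g\sim N(0,I_D)$ and an independent uniform $\sigma\in\{\pm1\}^d$. Put

$$u_i=\operatorname{sgn}g_i,\qquad v^0_j=\operatorname{sgn}(Hg)_j,\qquad v_j=\sigma_{\kappa(j)}v_j^0.$$

Since $H/\sqrt D$ is orthogonal, each of $u$ and $v$ is uniform on $\{\pm1\}^D$ conditionally on $\sigma$. Define

$$E_\sigma=\{x\in\mathcal K:\langle x,\sigma\rangle\ge\sqrt d/24\}.$$

**Lemma 1** *Every $\mathcal P_{z,\beta}$ satisfies Assumption 2. With probability at least $0.58$ under the prior, the objective for $\mathcal P_{z,\beta}$ satisfies*

$$f(x)-\min_{\mathcal K}f\ge c\beta^2/\sqrt{nd}\qquad\text{for all }x\in\mathcal K\setminus E_\sigma.$$

**Lemma 2** *Let $z=(u,v)$ be random, where $u$ and $v$ are each uniform but may be dependent. Let $\alpha>1$ and $r\le\min\{D,e^\Gamma\}$. Consider a deterministic one-pass program on $r$ samples, with at most $e^\Gamma$ states at each step. Let $\mathbb P$ be the law of its final state when the samples are i.i.d. from $\mathcal P_{z,1/\alpha}$ given $z$. Let $\mathbb Q$ be the law when they are i.i.d. from $\mathcal Q$. Then every set $E$ of final states satisfies*

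$$\mathbb P(E)\le e^{-10\Gamma}+e^{24\Gamma/\alpha}\,\mathbb Q(E)^{1-1/\alpha}.$$

### A.2 Proof of Theorem 1

Set $A=3\cdot10^6$ and

$$\Gamma=pM\ln2,\qquad\alpha=\frac{ApM}d,\qquad\lambda=\frac1{44\alpha\sqrt p},\qquad\beta=\frac\lambda\alpha.$$

Then $\alpha\ge A$, $\Gamma/\alpha\le d/A$ and $e^\Gamma\ge n$. Draw $(g,\sigma)$ from the prior and the dataset from $\mathcal P_{z,\beta}$. Let $P_{\rm sh}$ be the overall probability that $\hat x\in E_\sigma$ under Protocol 1. We show that $P_{\rm sh}\le0.52$.

**Step 1: freezing the informative samples.** We have

$$\mathcal P_{z,\beta}=(1-\lambda)\mathcal Q+\lambda\mathcal P_{z,1/\alpha}.$$

Generate each sample from this mixture, and let $S$ be the set of indices drawn from the second component. Conditionally on $g$, $\sigma$ and the dataset, the events $\{i\in S\}$ are independent. For a sample $(\ell,b)$, the conditional probability is

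$$\lambda\,\frac{1+bz_\ell/\alpha}{1+\lambda bz_\ell/\alpha}\le2\lambda=\frac{1/\alpha}{22\sqrt p}.$$

Under this conditioning, freezing exactly $S$ is an instance of Protocol 2. Let $P_{\rm fr}$ be the overall probability that $\hat x\in E_\sigma$ when $S$ is frozen. Apply Theorem 3 conditionally with $\eta=1/\alpha$, and average using Jensen's inequality. This gives

$$P_{\rm sh}^{1+1/\alpha}\le e^{\Gamma/\alpha}P_{\rm fr}.\tag{4}$$

**Step 2: reduction to one pass.** In the frozen experiment, now condition on $\sigma$, the set $S$, the samples outside $S$, all arrival times, and the seed. These are jointly independent of $g$. The remaining $r=|S|\le n$ samples are i.i.d. from $\mathcal P_{z,1/\alpha}$ given $z$. They arrive in the same relative order in every epoch.

Call the sequence $\pi=(w_1,\dots,w_p)$ of states at the ends of the epochs a *trajectory*, and let $w_0$ be the initial state. There are at most $e^\Gamma$ trajectories.

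For a fixed $\pi$, simulate all epochs in parallel, starting epoch $t$ from $w_{t-1}$. Updates on samples outside $S$ are fixed maps. The simulation is therefore a one-pass program on the $r$ frozen samples, with at most $2^{pM}=e^\Gamma$ states. The actual trajectory equals $\pi$ exactly when, for every $t$, simulated epoch $t$ ends in $w_t$. Lemma 2 yields

$$\mathbb P(\pi)\le e^{-10\Gamma}+e^{24\Gamma/\alpha}\mathbb Q(\pi)^{1-1/\alpha},$$

where $\mathbb Q$ refers to the run in which the frozen samples are i.i.d. from $\mathcal Q$. Sum over the trajectories whose output lies in $E_\sigma$. Hölder's inequality gives

$$\mathbb P(\hat x\in E_\sigma)\le e^{-9\Gamma}+e^{25\Gamma/\alpha}\,\mathbb Q(\hat x\in E_\sigma)^{1-1/\alpha}.\tag{5}$$

**Step 3: averaging over the signs.** In the run with uniform samples, the output is independent of $\sigma$. For any fixed $x\in\mathcal K$, symmetry and Hoeffding's inequality give

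$$\Pr_\sigma(x\in E_\sigma)\le\rho:=\min\{1/2,\ e^{-d/1152}\}.$$

Average (5) using concavity, and substitute into (4). Since $e^d\le\rho^{-1152}$ and $\Gamma\ge\ln2$,

$$P_{\rm sh}^{1+1/\alpha}\le e^{-8\Gamma}+e^{26d/A}\rho^{1-1/A}\le2^{-8}+\rho^{1-29953/A}\le2^{-8}+2^{-0.99}<0.51.$$

Hence $P_{\rm sh}\le0.52$.

With probability at least $0.06$, the event of Lemma 1 holds and $\hat x\notin E_\sigma$. The excess risk, averaged over the prior, is thus at least $c\beta^2/\sqrt{nd}$. Some $z$ attains this bound. Substituting $\beta^2=1/(44^2p\alpha^4)$ proves (2). ∎

### A.3 Proofs of Proposition 1 and Corollary 1

Let $\mu=\mathbb Eh$ and $m=\lceil n/2\rceil$. For $1\le k\le\lfloor n/2\rfloor$, let $\bar\mu$ average $h$ over all pairs consisting of one of the first $k$ samples and one of the last $m$. Orthogonality in the Hoeffding decomposition gives

$$\mathbb E\|\bar\mu-\mu\|^2\le\frac{\zeta_1}k+\frac{\zeta_1}m+\frac1{km}\le\frac4{nk}.$$

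Round each coordinate of $h$ to a multiple of $n^{-2}$. The resulting average $\hat\mu$ is within $1/n$ of $\bar\mu$, so $\mathbb E\|\hat\mu-\mu\|^2\le9/(nk)$. Its running sum takes $\mathcal O(d\log n)$ bits. For large enough $C_0$, this leaves room for $s=\Theta(M/\log n)$ samples, with $s\ge1$.

If $p=1$, number the samples by arrival and take $k=\min\{s,\lfloor n/2\rfloor\}$. If $p\ge2$, use each odd epoch to store the next $s$ of the first $k$ indices. Use the following epoch to pair them with the last $m$ indices. This allows $k=\min\{s\lfloor p/2\rfloor,\lfloor n/2\rfloor\}$.

For any $y\in\mathbb R^d$, put $x_y=y/\|y\|$, with $x_y=0$ if $y=0$. Then

$$\|\mu\|-\langle x_y,\mu\rangle=(\|\mu\|-\|y\|)+\langle x_y,y-\mu\rangle\le2\|y-\mu\|.\tag{6}$$

Outputting $x_{\hat\mu}$ proves (3). Corollary 1 follows by substituting $d=\Theta(M/\log n)$ into (2) and using $p\ge1$ in (3). ∎

## B Proofs of Results in the Strongly Convex Scenario

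### B.1 Proof of Theorem 2

For the quadratic loss, the excess risk of an output $y$ is $\frac12\|y-\mu\|^2$. Replacing $y$ by $x_y$ uses no additional memory. By (6), the expected linear excess risk $\varepsilon$ of this new learner satisfies $\varepsilon\le2\mathbb E\|y-\mu\|$. Hence $\frac12\mathbb E\|y-\mu\|^2\ge\varepsilon^2/8$, and Theorem 1 gives the lower bound.

For the upper bound, output the projection of $\hat\mu$ onto $\mathcal K$. Since $\mu\in\mathcal K$, the expected excess risk is at most $9/(2nk)$. ∎

## C Proofs of the Comparison Theorems and the AUC Bound

### C.1 Additional Technical Lemmas

Let $(\Omega_i,\nu_i)$, for $i\in[N]$, be probability spaces. Let $\nu_i^{\rm diag}$ be the law of $(\tau,\dots,\tau)\in\Omega_i^p$ when $\tau\sim\nu_i$. For bounded measurable functions $k_1,\dots,k_p$ on $\prod_i\Omega_i$, define

$$\Lambda(k_1,\dots,k_p)=\int\prod_{t=1}^pk_t(T^t)\ d\bigotimes_{i=1}^N\big[(1-\lambda_i)\nu_i^{\otimes p}+\lambda_i\nu_i^{\rm diag}\big].$$

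This is a polynomial in the rates, so it is also defined for complex rates. Expectations of single functions below are taken under $\bigotimes_i\nu_i$.

**Lemma 3** *Let $\eta\in(0,1]$ and $q=1/(1+\eta)$. If $0\le\lambda_i\le\eta/(22\sqrt p)$ for all $i$ and every $k_t\ge0$, then*

$$\Lambda(k_1,\dots,k_p)\ge\prod_t(\mathbb Ek_t^q)^{1/q}.$$

**Lemma 4** *If all rates equal $\lambda\in\mathbb C$, with $|\lambda|\le1/(4p)$, and every $|k_t|\le1$, then $|\Lambda(k_1,\dots,k_p)|\le1$.*

### C.2 Proof of Theorem 3

Fix the seed and a trajectory $\pi=(w_1,\dots,w_p)$. Let $k_t^\pi(T)$ indicate that epoch $t$, run with arrival times $T$, takes $w_{t-1}$ to $w_t$. Then

$$\mathbb P_{\rm sh}(\pi)=\prod_t\mathbb Ek_t^\pi,\qquad\mathbb P_{\rm fr}(\pi)=\Lambda(k_1^\pi,\dots,k_p^\pi).$$

Lemma 3 gives $\mathbb P_{\rm fr}(\pi)\ge\mathbb P_{\rm sh}(\pi)^{1+\eta}$. Sum over the at most $2^{pM}$ trajectories with output in $E$. By Hölder's inequality,

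$$\mathbb P_{\rm fr}(E)\ge2^{-\eta pM}\,\mathbb P_{\rm sh}(E)^{1+\eta}.$$

Averaging over the seed with Jensen's inequality completes the proof. ∎

### C.3 Proof of Theorem 4

Let $\Omega_i$ be the space of arrival times of block $i$. With the indicators above,

$$G(\lambda)=\mathbb E_{\rm data,\,seed}\sum_\pi\psi(\text{data},\text{output of }\pi)\,\Lambda(k^\pi_1,\dots,k^\pi_p).$$

Thus $G$ is a polynomial. Lemma 4 shows that $|G|\le2^{pM}$ on the disc $|\lambda|\le1/(4p)$.

We use the two-constants theorem (Ransford, 1995, Section 4.3) in the following form. If a polynomial has modulus at most $a$ on the unit circle and at most $b$ on $[1/2,1]$, then its modulus at $0$ is at most $a^{1-\omega}b^\omega$. Here $\omega\in(0,1)$ is the harmonic measure at $0$ of the segment $[1/2,1]$, in the unit disc slit along that segment. Apply this to $y\mapsto G(y/(4p))$. ∎

### C.4 Proof of Theorem 5

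Let $m=n/2$, and draw $a,b\in\{0,1\}^m$ independently and uniformly. Block $j\in[m]$ contains a positive sample with score $4j+2a_j$ and a negative sample with score $4j+3-2b_j$. Within a block, the positive score is larger exactly when $a_j=b_j=1$. Therefore

$$m^2\cdot\mathrm{AUC}=\binom m2+\sum_ja_jb_j.$$

Convert the learner's output into a guess $\chi\in\{\pm1\}$ for $(-1)^{\langle a,b\rangle}$, and take $\psi=\chi\cdot(-1)^{\langle a,b\rangle}$. Then $G(0)\ge1/3$.

At freezing rate $\lambda$, call a block *split* if it is frozen, its positive sample arrives before time $1/2$, and its negative sample arrives after time $1/2$. The number $r$ of split blocks has law $\mathrm{Bin}(m,\lambda/4)$.

Condition on the frozen set, all times, the seed, and the bits of the other blocks. Let $a',b'\in\{0,1\}^r$ be the remaining bits. In every epoch, the learner reads only $a'$ before time $1/2$ and only $b'$ afterwards. So each sequence of states at the middles and ends of the epochs occurs on a product set $X\times Y$ of inputs $(a',b')$. There are at most $2^{2pM}$ such sequences, and each determines $\chi$.

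The matrix $\big((-1)^{\langle a',b'\rangle}\big)$ has operator norm $2^{r/2}$. Its sum over $X\times Y$ therefore has modulus at most $2^{3r/2}$. Dividing by $4^r$ and averaging gives, for $\lambda\ge1/(8p)$,

$$|G(\lambda)|\le2^{2pM}\,\mathbb E2^{-r/2}=2^{2pM}\Big(1-\frac\lambda4\big(1-2^{-1/2}\big)\Big)^m\le2^{2pM}e^{-cn/p}.$$

Theorem 4 now yields $1/3\le2^{3pM}e^{-c\omega n/p}$. Since $pM\ge1$, it follows that $M\ge cn/p^2$. ∎

## D Proofs of the Technical Lemmas

### D.1 Proof of Lemma 1

Clearly $|\Xi|=4D\le8n$ and $\|h\|\le1$. Put $\hat u=Hu/\sqrt D$, so that $\|\hat u\|^2=D$. The conditional mean $\mathbb E[h(\xi,\xi')\mid\xi]$ equals

$$\frac{\beta b}{2D}\sum_jH_{ij}v_je_{\kappa(j)}\quad\text{at }\xi=(1,i,b),\qquad\frac{\beta b\,\hat u_j}{2\sqrt D}e_{\kappa(j)}\quad\text{at }\xi=(2,j,b).$$

By orthogonality of the columns of $H$, both expressions have mean squared norm $\beta^2/(4D)$. Hence $\zeta_1\le1/n$.

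Next,

$$\mu:=\mathbb Eh=\frac{\beta^2}{2D^{3/2}}\sum_j\hat u_jv_je_{\kappa(j)}.$$

Let $\Phi=\langle\hat u,v^0\rangle/D\le1$. Cauchy–Schwarz on each fiber of $\kappa$ and the definition of $v$ give, respectively,

$$\|\mu\|\le\frac{\beta^2}{\sqrt{2dD}},\qquad\frac{\langle\mu,\sigma\rangle}{\sqrt d}=\frac{\beta^2\Phi}{2\sqrt{dD}}.\tag{7}$$

The Gaussians $g_i$ and $(Hg)_j$ have correlation $H_{ij}/\sqrt D$. The arcsine formula for Gaussian signs gives

$$\mathbb E\Phi=D^{-3/2}\sum_{i,j}H_{ij}\,\frac2\pi\arcsin\frac{H_{ij}}{\sqrt D}\ge\frac2\pi.$$

Consequently $\Pr(\Phi\ge1/8)\ge(2/\pi-1/8)/(7/8)\ge0.58$.

On this event, (7) shows that $\|\mu\|\ge\beta^2/(16\sqrt{dD})$. It also shows that the minimizer $x^*=\mu/\|\mu\|$ satisfies $\langle x^*,\sigma\rangle\ge\sqrt d/12$. Every $x\in\mathcal K\setminus E_\sigma$ then has $\|x-x^*\|\ge1/24$. Since $\|x\|\le1$,

$$f(x)-f(x^*)=\|\mu\|\big(1-\langle x,x^*\rangle\big)\ge\tfrac12\|\mu\|\,\|x-x^*\|^2\ge\frac{\|\mu\|}{1152}.$$

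The claim follows from $D<2n$. ∎

### D.2 Proof of Lemma 2

Define a truncated run recursively. Let $a_j(w;z)$ be the probability, given $z$, of reaching state $w$ after $j$ samples without having been stopped earlier. Put $a_j(w)=\mathbb E_za_j(w;z)$. For $j<r$, stop the run at $w$ if $a_j(w)<e^{-12\Gamma}$. The total stopped probability is at most $re^\Gamma e^{-12\Gamma}\le e^{-10\Gamma}$.

Consider a state that is not stopped, and let

$$y=\mathbb E_z[z\,a_j(w;z)]/a_j(w)\in[-1,1]^{2D}$$

be the posterior mean of $z$. Let $y'$ be its first half. Jensen's inequality, the bound $a_j(w;z)\le1$, and the uniformity of $u$ give

$$e^{\|y'\|^2}\le\frac{\mathbb E_z[a_j(w;z)e^{\langle y',u\rangle}]}{a_j(w)}\le e^{12\Gamma+\|y'\|^2/2}.$$

So $\|y'\|^2\le24\Gamma$. The same holds for the second half, and hence $\|y\|^2\le48\Gamma$.

From this state, the next sample $(\ell,b)$ has density $1+by_\ell/\alpha$ with respect to $\mathcal Q$. Using $(1+t/\alpha)^\alpha\le e^t$ and $\cosh t\le1+t^2$ for $|t|\le1$, we obtain

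$$\mathbb E_{\mathcal Q}(1+by_\ell/\alpha)^\alpha\le1+\frac{\|y\|^2}{2D}\le e^{24\Gamma/D}.\tag{8}$$

Let $q_j$ be the law of the untruncated state under uniform samples, and put

$$Z_j=\sum_{w:\,q_j(w)>0}a_j(w)^\alpha q_j(w)^{1-\alpha}.$$

Because $\mathcal Q$ has full support, $q_j(w)=0$ implies $a_j(w)=0$. The function $(a,q)\mapsto a^\alpha q^{1-\alpha}$ is convex and homogeneous of degree one, and hence subadditive. Merging the state–sample pairs that lead to the same next state can therefore only decrease the sum. By (8), $Z_{j+1}\le e^{24\Gamma/D}Z_j$.

Since $Z_0=1$ and $r\le D$, we get $Z_r\le e^{24\Gamma}$. Hölder's inequality gives

$$\sum_{w\in E}a_r(w)\le Z_r^{1/\alpha}\,\mathbb Q(E)^{1-1/\alpha}.$$

Adding the stopped probability proves the lemma. ∎

### D.3 Proof of Lemma 3

**One coordinate.** Let $N=1$, with rate $\lambda$. The claim is trivial if some $\mathbb Ek_t=0$. Otherwise, normalize so that every $\mathbb Ek_t=1$. Put

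$$y_t=\sqrt{k_t}-1,\qquad\delta_t=-\mathbb Ey_t=\tfrac12\mathbb Ey_t^2,\qquad\delta=\sum_t\delta_t.$$

As $q\in[1/2,1)$, Hölder's inequality gives $\mathbb Ek_t^q\le(\mathbb E\sqrt{k_t})^{2(1-q)}$. Therefore

$$\prod_t(\mathbb Ek_t^q)^{1/q}\le\prod_t(1-\delta_t)^{2\eta}\le e^{-2\eta\delta}.\tag{9}$$

Now evaluate all the functions at one common random point. Let $B$ be the event that some $y_t<-1/2$. Markov's inequality gives $\Pr(B)\le8\delta$. For $Y=\sum_ty_t$, we have $\mathbb EY=-\delta$ and $\mathbb EY^2\le2p\delta$. By Cauchy–Schwarz, $\mathbb E[Y\mathbf 1_B]\le4\sqrt p\,\delta$.

The inequality $\ln(1+y)\ge y-y^2$ holds for $y\ge-1/2$. Outside $B$, it implies $\prod_tk_t\ge1+2Y-2\sum_ty_t^2$. On $B$, the product is nonnegative. It follows that

$$\mathbb E\prod_tk_t\ge1-8\delta-2\delta-8\sqrt p\,\delta-4\delta\ge1-22\sqrt p\,\delta.$$

Using $\lambda\le1/2$ and $1-x\ge e^{-2x}$ on $[0,1/2]$, we conclude that

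$$\Lambda=1-\lambda+\lambda\,\mathbb E\prod_tk_t\ge1-\lambda\min\{1,22\sqrt p\,\delta\}\ge e^{-44\lambda\sqrt p\,\delta}\ge e^{-2\eta\delta}.$$

Together with (9), this proves the case $N=1$.

**Tensorization.** Fix the first $N-1$ coordinates in all $p$ arguments, and apply the one-coordinate inequality to the last. This replaces each $k_t$ by $(\int k_t^q\,d\nu_N)^{1/q}$, a nonnegative function of $N-1$ coordinates. Induction completes the proof. ∎

### D.4 Proof of Lemma 4

**Expansion.** Consider one coordinate. Let $\mathsf E$ integrate it out, let $\mathsf I$ evaluate it at a common point $\tau$, and put $\mathsf D=\mathsf I-\mathsf E$. Expand $\mathsf I^{\otimes p}=(\mathsf E+\mathsf D)^{\otimes p}$ and group the terms by the first two positions of $\mathsf D$. Terms with exactly one $\mathsf D$ vanish after integration over $\tau$. The measure on this coordinate therefore acts as

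$$\mathsf E^{\otimes p}+\lambda\sum_{t<t'}\int\mathsf E^{\otimes(t-1)}\otimes\mathsf D\otimes\mathsf E^{\otimes(t'-t-1)}\otimes\mathsf D\otimes\mathsf I^{\otimes(p-t')}\,d\nu_i(\tau).\tag{10}$$

We say that the term $(t,t')$ *opens* the coordinate at epoch $t$ and *closes* it at epoch $t'$.

For $J\subseteq[N]$, fix the coordinates in $J$ at $\tau_J$. For $R$ disjoint from $J$, let $k^R_{t,J}$ be the result of applying $\mathsf D$ to $k_t$ on $R$ and $\mathsf E$ outside $R\cup J$. These are the Hoeffding components of the restricted function. By their orthogonality, for every $\tau_J$,

$$\sum_{R\cap J=\emptyset}\int|k_{t,J}^R|^2\,d\tau_R\le1.\tag{11}$$

Here and below, $d\tau_R$ denotes integration against $\bigotimes_{i\in R}\nu_i$.

Multiply out (10) over all coordinates. For disjoint sets $O$ and $J$, let $V_t(O,J)$ be the total contribution of epochs $t+1,\dots,p$ when, after epoch $t$, the coordinates in $O$ are open and those in $J$ are closed. It is a function of $\tau_{O\cup J}$. We have $V_p(O,J)=\mathbf 1\{O=\emptyset\}$, $\Lambda=V_0(\emptyset,\emptyset)$, and

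$$V_{t-1}(O,J)=\sum_{C\subseteq O}\ \sum_{B\cap(O\cup J)=\emptyset}\lambda^{|B|}\int k_{t,J}^{B\cup C}\ V_t\big((O\setminus C)\cup B,\ J\cup C\big)\,d\tau_B.\tag{12}$$

In (12), the set $B$ opens and the set $C$ closes at epoch $t$.

**A weighted norm.** Put $\theta_t=t/(4p^2)$. With the convention $0^0=1$, define

$$W_t=\sup_{J,\tau_J}\ \sum_{O\cap J=\emptyset}\theta_t^{|O|}\int|V_t(O,J)|^2\,d\tau_O.$$

Then $W_p=1$ and $|\Lambda|^2\le W_0$. It suffices to prove $W_{t-1}\le W_t$.

Set $x=1/(2p)$ and $\theta=(1+x)\theta_{t-1}$. Both $x\theta_{t-1}$ and $2|\lambda|^2$ are at most $1/(8p^2)$, so

$$\theta+2|\lambda|^2\le\theta_t,\qquad\theta/x\le1/2.\tag{13}$$

Fix $J$ and $\tau_J$. Apply Cauchy–Schwarz to (12), first over $C$ with weights $x^{|C|}$, and then over $(B,\tau_B)$. This gives

$$\theta_{t-1}^{|O|}\,|V_{t-1}(O,J)|^2\le\sum_{C\subseteq O}(\theta/x)^{|C|}\,\theta^{|O\setminus C|}\,X_C\,Y_{O\setminus C,\,C},\tag{14}$$

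where

$$X_C=\sum_{B\cap(C\cup J)=\emptyset}2^{-|B|}\int|k_{t,J}^{B\cup C}|^2\,d\tau_B,$$

$$Y_{U,C}=\sum_{B\cap(U\cup C\cup J)=\emptyset}(2|\lambda|^2)^{|B|}\int|V_t(U\cup B,\ J\cup C)|^2\,d\tau_B.$$

We enlarged the range of $B$ in $X_C$, so that $X_C$ does not depend on $U=O\setminus C$.

Fix $C$ and $\tau_C$, and group the terms by $R=U\cup B$. The binomial theorem and (13) give

$$\sum_{U\cap(C\cup J)=\emptyset}\theta^{|U|}\int Y_{U,C}\,d\tau_U=\sum_{R\cap(C\cup J)=\emptyset}(\theta+2|\lambda|^2)^{|R|}\int|V_t(R,\ J\cup C)|^2\,d\tau_R\le W_t.$$

Similarly, grouping by $R=B\cup C$ and using (11) and (13),

$$\sum_{C\cap J=\emptyset}(\theta/x)^{|C|}\int X_C\,d\tau_C=\sum_{R\cap J=\emptyset}\Big(\frac\theta x+\frac12\Big)^{|R|}\int|k^R_{t,J}|^2\,d\tau_R\le1.$$

Integrate (14) over $\tau_O$, sum over $O$, and apply these two bounds in turn. The result is at most $W_t$. Taking the supremum over $J$ and $\tau_J$ gives $W_{t-1}\le W_t$. ∎
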